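# The Convex Geometry of Momentum and Smoothing: Wide Two-Layer Networks Solve the Convex Max-Margin Program on Almost Every Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the classifier found by training a wide two-layer network on the unregularized logistic loss. Wang and Pilanci wrote the ReLU max-margin problem as a convex program and proved that subgradient flow solves it on orthogonally separable data. We prove that the same program is solved on almost every dataset, with arbitrary labels, if the flow has momentum or the activation is smooth. For ReLU networks, this holds for every positive momentum and every scale of Gaussian initial weights and velocities. For GELU, SiLU, softplus and similar activations, it holds for plain gradient flow above an explicit initialization scale. In both cases the limiting margin is exactly optimal at finite width, and the neurons that survive normalization approach extreme points of the dual program. We assume neither that training fits the data nor that any quantity converges.

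## 1 Introduction

An over-parameterized network can classify its training set in many ways, and the training algorithm chooses among them. For linear logistic regression, gradient descent chooses the max-margin separator [20]. For a two-layer ReLU network $f(\Theta,x)=\sum_{i=1}^m a_i(w_i^Tx)_+$, the corresponding problem is

$$\min_\Theta\ \tfrac12|\Theta|^2\quad\text{s.t.}\quad y_nf(\Theta,x_n)\ge1,\ n\in[N].\tag{1}$$

Once the loss is small, subgradient flow converges in direction to a KKT point of (1) [12, 14]. This point need not be even locally optimal [22].

Problem (1) has an exact convex formulation [18, 24]. Wang and Pilanci [24] showed that a KKT point is globally optimal when its multiplier is feasible for the convex dual. Building on [17], they verified this along the flow for orthogonally separable data. That hypothesis prescribes the sign of every inner product between inputs, and it leaves open whether training solves the convex program on general data.

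In this work, we show that it does on almost every dataset, after either of two familiar changes to the flow: adding momentum or smoothing the activation. Each change keeps the distribution of neurons fully supported. On generic data, full support forces the dual variable to become feasible.

### 1.1 Related Work

The closest result is due to Chizat and Bach [9]. For infinitely wide networks with smooth 2-homogeneous neurons, they prove global optimality *if* the normalized neuron distribution and the dual variable converge, and they leave this convergence open. Their ReLU version concerns a population loss and needs further hypotheses. The global guarantees in [12] for squared ReLU and in [16] for non-homogeneous activations are also conditional. Wei et al. [26] use regularization and inject new neurons during training.

Lyu et al. [15] prove global optimality for leaky ReLU networks on symmetric, linearly separable data, and give counterexamples without symmetry. Boursier and Flammarion [6] show, for the square loss, that the first-order ReLU flow can lose full support and fail at every width. Cai et al. [7] prove KKT convergence for a class of non-homogeneous networks under a separation assumption.

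Momentum [19] preserves the max-margin bias of linear models [23]. KKT results for momentum methods on smooth homogeneous networks appear in [10]. Mean-field momentum dynamics are studied in [13, 27], with noise or with a convergence hypothesis.

Our proofs adapt several known ideas:

- the monotone smoothed margin of [14], with the offset of [7];
- the escape argument of [8, 9];
- conservative fields [5] and limits of perturbed inclusions [2];
- generic linear objectives on semialgebraic sets [4];
- avoidance of thin sets by volume-preserving flows [1];
- the splitting of a sample into separable and non-separable parts [21].

## 2 Preliminaries

### 2.1 Problem setting

Let $X\in\mathbb R^{N\times d}$ have rows $x_n$, and let $y\in\{\pm1\}^N$. We write $|\cdot|$ for the Euclidean norm and $\Delta$ for the probability simplex in $\mathbb R^N$. With $\ell(q)=\log(1+e^{-q})$, the loss and the residuals are

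$$L(\Theta)=\sum_n\ell(y_nf(\Theta,x_n)),\qquad r_n=-\ell'(y_nf(\Theta,x_n))\in(0,1).$$

Call the dataset *separable* if (1) is feasible at some width. Let $D_1,\dots,D_p$ be the distinct matrices $\mathrm{diag}(\mathbb I(Xu\ge0))$. By [24, Proposition 2], problem (1) at sufficiently large width is equivalent to

$$\begin{aligned}P^*=\min\ &\sum_j(|u_j|+|u_j'|)\\ \text{s.t. }&\mathrm{diag}(y)\sum_jD_jX(u_j'-u_j)\ge\mathbf 1,\quad (2D_j-I)Xu_j\ge0,\quad(2D_j-I)Xu_j'\ge0.\end{aligned}\tag{2}$$

Its dual, with the labels absorbed into the multiplier, is

$$P^*=\max_{\xi\ge0}\ \mathbf 1^T\xi\quad\text{s.t.}\quad\max_{|u|\le1}\Big|\sum_n\xi_ny_n(x_n^Tu)_+\Big|\le1.\tag{3}$$

**Definition 1.** A trajectory $\Theta(t)$ *solves the convex program* if the following hold as $t\to\infty$.

1. The loss tends to zero.
2. Every limit point of $\sqrt{2P^*}\,\Theta/|\Theta|$ is a global minimizer of (1), with value $P^*$.
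3. Problem (3) has a unique solution $\xi^*$, and $\int_0^tr\big/\int_0^t\mathbf 1^Tr\to\xi^*/P^*$.
4. For every nonzero neuron $(w,a)$ of such a limit point, $w/|w|$ maximizes $\mathrm{sign}(a)\sum_n\xi_n^*y_n(x_n^Tu)_+$ over $|u|\le1$.

Item 4 says that the neurons are dual extreme points in the sense of [24].

### 2.2 Outline of our contributions

Our results hold for *regular* datasets, defined by an algebraic condition in Section 3. This condition holds almost surely whenever the inputs have a joint density.

**Proposition 1.** Let $d\ge2$. For every $y$, Lebesgue-almost every $X$ is regular. Moreover, for every separable dataset, the inputs $x_n/b_n$ form a regular dataset for almost every $b\in(0,\infty)^N$.

We first train the ReLU network by the heavy-ball flow

$$\mu\ddot\Theta+\dot\Theta\in-\partial^\circ L(\Theta),\tag{4}$$

where $\partial^\circ$ is the Clarke subdifferential. Setting $\mu=0$ gives the flow studied in [24].

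**Theorem 1 (momentum).** Let the dataset be regular, and fix any $\mu,\alpha,\tau>0$. Draw the entries of $\Theta(0)$ from $\mathcal N(0,\alpha^2/m)$ and those of $\dot\Theta(0)$ from $\mathcal N(0,\tau^2/m)$, independently. With probability tending to one as $m\to\infty$, every solution of (4) solves the convex program.

Next, call $\sigma$ a *smooth rectifier* if $\sigma'$ exists and is locally Lipschitz, and there is a constant $\kappa$ with

$$|\sigma(z)-z_+|\le\kappa,\qquad|z\sigma'(z)-\sigma(z)|\le\kappa\qquad(z\in\mathbb R).\tag{5}$$

Softplus, GELU, SiLU, Mish and ELU are examples. Put $x_{\max}=\max_n|x_n|$ and

$$\gamma_0^2=\min_{\lambda\in\Delta}\ \mathbb E_{g\sim\mathcal N(0,I)}\Big(\sum_n\lambda_ny_n(x_n^Tg)_+\Big)^2.$$

The random-feature margin $\gamma_0$ is positive on separable data.

**Theorem 2 (smoothing).** Let the dataset be regular, let $\sigma$ be a smooth rectifier, and let $\alpha>0$ satisfy

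$$\frac{\alpha^2\gamma_0^2}{8x_{\max}}>\kappa\alpha(\sqrt{d+1}+1)+N+1.\tag{6}$$

Draw the entries of $\Theta(0)$ independently from $\mathcal N(0,\alpha^2)$. With probability tending to one as $m\to\infty$, for all $\beta\ge1$ simultaneously, gradient flow on the network $f=\frac\beta m\sum_ia_i\sigma(w_i^Tx)$ solves the ReLU convex program.

The choices $\beta=1,\sqrt m,m$ give the mean-field, neural tangent and unnormalized scalings. In both theorems, $t\to\infty$ is taken at a fixed finite width.

**Corollary 1.** Take any separable dataset, possibly with a bias coordinate, and any $\varepsilon\in(0,1)$. Multiply the inputs by independent uniform factors in $[1-\varepsilon,1]$. Almost surely, both theorems apply to the resulting dataset. The limiting ReLU networks they provide have at least $1-\varepsilon$ times the optimal normalized margin on the original dataset.

### 2.3 Convex geometry of the argument

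A neuron that survives normalization places the dual variable on one of finitely many quadrics. The balance of the margins then makes the dual variable a critical point of a linear function on an intersection of these quadrics. For generic data there are finitely many such points, so the time-averaged dual variable converges.

If its limit violates (3), an open set of neurons grows faster than the whole network. This is impossible at infinite width when the neurons have full support. Finally, there are only finitely many possible limiting margins. A finite network that passes the second-best one must therefore reach the best.

## 3 Stationary points of the convex max-margin problem

For a neuron $\theta=(w,a)$, put $\psi_n(\theta)=y_na(x_n^Tw)_+$, $\psi=(\psi_n)_n$ and $\psi_\lambda=\lambda^T\psi$. By the minimax theorem and (3), the optimal normalized margin is

$$\gamma^*=\max_\nu\min_n\int\psi_n\,d\nu=\min_{\lambda\in\Delta}\max_{|\theta|=1}\psi_\lambda(\theta)=\frac1{2P^*},\tag{7}$$

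where $\nu$ ranges over probability measures on the unit sphere.

The derivative of a smooth rectifier can leave $[0,1]$, so we enlarge the subdifferential. Let $B=1$ for ReLU and $B=\max(1,\sup|\sigma'|)$ otherwise. Define

$$G_n(\theta)=\big\{y_n\big(a\zeta x_n,\ (x_n^Tw)_+\big)\big\},\qquad G_\lambda=\sum_n\lambda_nG_n,$$

where $\zeta=\mathbb I(x_n^Tw>0)$ if $x_n^Tw\ne0$, and $\zeta$ ranges over $[-B,B]$ otherwise.

Call $(\gamma,\lambda)$, with $\gamma>0$ and $\lambda\ge0$, a *stationary pair* if some $\nu$ satisfies

$$2\gamma\theta\in G_\lambda(\theta)\ \text{ on }\operatorname{supp}\nu,\qquad\int\psi_n\,d\nu\ge\gamma\ \text{ for all }n,\text{ with equality if }\lambda_n>0.\tag{8}$$

For $\pi\in\{-1,0,1\}^N$, let $V_\pi=\{w:x_n^Tw=0\text{ whenever }\pi_n=0\}$, and define the matrix $A_\pi$ by

$$A_\pi\lambda=\mathrm{Proj}_{V_\pi}\sum_{n:\pi_n=1}\lambda_ny_nx_n.$$

For a nonempty $I\subseteq[N]$ and a set $\Pi$ of sign patterns, let

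$$\mathcal C_{I,\Pi}=\Big\{\xi\in\mathbb R^I:\ |A_\pi\xi|=1\ \ \forall\pi\in\Pi,\quad\mathbf 1_I\in\operatorname{span}\{(A_\pi^TA_\pi\xi)_I:\pi\in\Pi\}\Big\},$$

where $\xi$ is extended by zero outside $I$.

**Definition 2.** A dataset is *regular* if it is separable and every $\mathcal C_{I,\Pi}$ is finite.

**Lemma 1.** If $\theta\ne0$, $\rho>0$ and $\rho\theta\in G_\lambda(\theta)$, then $\rho=|A_\pi\lambda|$ for $\pi=\mathrm{sign}(Xw)$. A regular dataset has finitely many stationary pairs, and each has $\lambda\in\Delta$.

## 4 Convergence and feasibility of the dual variable

A *population* is a random neuron trajectory $\theta(\cdot)$ with square-integrable initial state. We write $\langle\cdot\rangle$ for expectation and $\|\cdot\|$ for the $L^2$ norm. A finite network gives a population by drawing a neuron uniformly. For Theorem 1 we also multiply this neuron by $\sqrt m$.

We treat two cases together. In case (M), $\sigma$ is ReLU, $\kappa=0$, $\beta=1$, and the *state* of a neuron is $(\theta,\dot\theta)$. In case (S), $\sigma$ is smooth, $\mu=0$, and the state is $\theta$. Put

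$$\phi_n(\theta)=y_na\sigma(x_n^Tw),\quad F_n=\langle\phi_n(\theta)\rangle,\quad R=\|\theta\|,\quad L=\sum_n\ell(\beta F_n),\quad r_n=-\ell'(\beta F_n).$$

The energy, the soft margin and the normalized residuals are

$$E=L+\tfrac\mu2\|\dot\theta\|^2,\qquad S=\ell^{-1}(E)/\beta,\qquad\lambda=r/\eta,\quad\text{where }\eta=1-e^{-E}.\tag{9}$$

We change time by $ds=\eta\,dt$ in case (M) and $ds=(\beta/m)\eta\,dt$ in case (S). Along trajectories, a prime denotes $d/ds$. The neurons satisfy

$$\text{(M)}\quad\mu\ddot\theta+\dot\theta\in G_r(\theta),\qquad\qquad\text{(S)}\quad\theta'=\sum_n\lambda_n\nabla\phi_n(\theta).$$

Let $\Gamma=(S-\kappa R-1)/R^2$.

**Definition 3.** A *margin evolution* on $[s_0,\infty)$ is a population of one of the following kinds:

- a solution of (M) with $E\to0$, where $S$ and $\lambda$ are given by (9);
- a solution of (S) for some measurable $\lambda(s)\in[0,1]^N$, together with a locally Lipschitz function $S$.

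We require that $\Gamma(s_0)>0$ and that, almost everywhere on $\{\Gamma>0\}$,

$$S'\ge\|\theta'\|^2,\qquad RR'\ge2S-\kappa R-2,\qquad F_n\ge S,\qquad\lambda_n(F_n-S)\le1.\tag{10}$$

We do not impose (9) in case (S), so that limits with $\beta\to\infty$ are included.

**Lemma 2.** In a margin evolution, $\Gamma$ is nondecreasing with a limit $\gamma\in(0,\gamma^*]$, and $\Gamma\le\min_n\langle\psi_n\rangle/R^2$. Moreover, $\log R=2\gamma s+o(s)$ and

$$R(s)^{-2}\int_s^{s+1}\|\theta'-2\gamma\theta\|^2\to0.\tag{11}$$

**Proposition 2.** Consider a margin evolution on a regular dataset. The functions $\lambda(s+\cdot)$ converge weakly on $[0,1]$ to a constant $\lambda_\infty$, and $(\gamma,\lambda_\infty)$ is a stationary pair. If $\gamma=\gamma^*$, then $P^*\lambda_\infty$ is the unique solution of (3).

The next lemma detects neurons that grow too fast. Its inequality is strict, so it survives small perturbations.

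**Lemma 3.** Let $\mu\ge0$, let $\lambda\ge0$ be constant, and let $\rho>0$ satisfy $\rho+\mu\rho^2\ne|A_\pi\lambda|$ for all $\pi$. Put

$$W=\psi_\lambda(\theta)-\tfrac12(\rho+\mu\rho^2)|\theta|^2-\tfrac\mu2|\dot\theta-\rho\theta|^2.$$

Every nonzero solution of $\mu\ddot\theta+\dot\theta\in G_\lambda(\theta)$ on $[0,1]$ satisfies $W(1)>e^{2\rho}W(0)$.

**Proposition 3.** Consider a margin evolution on a regular dataset. If the law of its state has full support at every time, then $\gamma=\gamma^*$.

## 5 Flow dynamics of the logistic loss

### 5.1 ReLU networks with momentum

Friction contracts phase-space volume at a constant rate, however sharp the kinks of the activation are. This preserves full support.

**Lemma 4.** Let $\mu>0$, let the inputs be nonzero, and let $r(t)\in[0,1]^N$ be any measurable function. The inclusion $\mu\ddot\theta+\dot\theta\in G_r(\theta)$ has exactly one solution from almost every initial state. If the initial state is a nondegenerate Gaussian, the law of the state has full support at every time.

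The next proposition shows that a fully supported population fits the data from any initialization scale.

**Proposition 4.** For every population solving (M), the residual $r(t)$ converges. If the dataset is separable and the state has full support at every time, then $E\to0$.

The margin remains monotone under momentum when it is computed from the energy, as in (9).

**Lemma 5.** Let a population solve (M), and let $S(T)>3$. Then $E\to0$, $s\to\infty$, and $Z=R\dot R-2\eta(S-1)$ is eventually positive. If $Z(T)>0$, the population is a margin evolution from time $T$ on.

### 5.2 Smooth rectifiers

**Lemma 6.** Assume (6). Consider networks whose empirical initial laws converge to $\mathcal N(0,\alpha^2I)$ in the 2-Wasserstein distance, with arbitrary values $\beta\ge1$. There is $c>0$ such that all but finitely many of them are margin evolutions from $s_0=1/(2x_{\max})$ on, with $\Gamma(s_0)\ge c$.

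The main theorems now follow by taking a limit of increasingly wide networks. This limit is a fully supported margin evolution, so its margin tends to $\gamma^*$. At some finite time, its value of $\Gamma$ exceeds every suboptimal stationary margin. The same then holds for sufficiently wide finite networks, and Lemma 2 and Proposition 2 finish the argument. Appendix E gives the details.

## 6 Conclusion

On almost every dataset, the convex max-margin program describes the implicit bias of wide two-layer networks trained with momentum or with a smooth rectifier. Our proofs give no bound on the required width or time. A general polynomial-time guarantee is not to be expected, since the program is NP-hard to approximate [25]. Zero initial velocity in Theorem 1, small initialization in Theorem 2, irregular datasets and discrete step sizes are not covered.

## A Definitions and basic facts

The letters $c,C$ denote positive constants that do not depend on time or on the neuron. The maps $G_n$ are positively 1-homogeneous and upper semicontinuous, with compact convex values. We use three further properties.

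**(G1) Euler identity.** If $g=(g_w,g_a)\in G_\lambda(\theta)$, then $w^Tg_w=ag_a=\psi_\lambda(\theta)$ and $|g|\le C|\lambda||\theta|$.

**(G2) Chain rule.** Along an absolutely continuous curve, almost everywhere, $\frac d{dt}\psi_n(\theta)=g^T\dot\theta$ for all $g\in G_n(\theta)$. Indeed, $x_n^T\dot w=0$ almost everywhere on $\{x_n^Tw=0\}$.

**(G3) Closure.** Let $\theta(\cdot)$ be continuous. Let $g^k$ and $\lambda^k\ge0$ be uniformly bounded and converge weakly to $g$ and $\lambda$. If $\mathrm{dist}(g^k,G_{\lambda^k}(\theta))\to0$ almost everywhere, then $g\in G_\lambda(\theta)$ almost everywhere. To see this, pass to the weak limit, for each rational vector $v$, in

$$v^Tg^k\le\sum_n\lambda_n^k\max_{h\in G_n(\theta)}v^Th+o(1).$$

By (5), $|\sigma'(z)-\mathbb I(z>0)|\le2\kappa/|z|$ and $|F_n-\langle\psi_n\rangle|\le\kappa R$.

Since $-\ell'=1-e^{-\ell}$, the quantities in (9) satisfy $\eta=-\ell'(\beta S)$ and

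$$F_n\ge S,\qquad0\le\lambda_n\le1,\qquad\mathbf 1^Tr\ge1-e^{-L}.\tag{12}$$

If $S\ge0$, then $\lambda_n=(1+e^{\beta S})/(1+e^{\beta F_n})\le2e^{-\beta(F_n-S)}$. This gives the last inequality in (10).

The chain rule gives $S'=\|\theta'\|^2$ in both cases. In case (M) it gives $\dot E=-\|\dot\theta\|^2$. Applying the Cauchy–Schwarz inequality to the tail of $\int\|\dot\theta\|$, we obtain

$$\int_0^\infty\|\dot\theta\|^2dt<\infty,\qquad R(t)^2=o(t).\tag{13}$$

## B Proofs in Section 3

### B.1 Proof of Lemma 1

Normalize $|\theta|=1$. By (G1), $a^2=|w|^2=1/2$. Projecting the $w$-component of the inclusion onto $V_\pi$ gives $\rho w=aA_\pi\lambda$. Hence

$$|A_\pi\lambda|=\rho,\qquad\psi(\theta)=aA_\pi^Tw=\frac{A_\pi^TA_\pi\lambda}{2\rho}.\tag{14}$$

Now suppose that (8) holds. By (G1), $\psi_\lambda=\gamma$ on $\operatorname{supp}\nu$. Integrating gives $\gamma\mathbf 1^T\lambda=\gamma$, so $\lambda\in\Delta$.

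Let $\xi=\lambda/(2\gamma)$, let $I$ be its support, and let $\Pi$ be the set of patterns occurring in $\operatorname{supp}\nu$. By (14), $|A_\pi\xi|=1$ for $\pi\in\Pi$, and $\gamma\mathbf 1_I=\int\psi_I\,d\nu$ is a combination of the vectors $(A_\pi^TA_\pi\xi)_I$. Thus $\xi\in\mathcal C_{I,\Pi}$. Finally, $\xi$ determines $(\gamma,\lambda)$, because $\mathbf 1^T\xi=1/(2\gamma)$. ∎

### B.2 Proof of Proposition 1

Replacing $x_n$ by $x_n/b_n$ preserves separability and replaces $A_\pi$ by $A_\pi\mathrm{diag}(b)^{-1}$. In the variables $v_n=\xi_n/b_n$, the new set $\mathcal C_{I,\Pi}$ is described by

$$v\in\mathcal Z:=\{v\in\mathbb R^I:|A_\pi v|=1\ \forall\pi\in\Pi\},\qquad b_I\in\operatorname{span}\{(A_\pi^TA_\pi v)_I:\pi\in\Pi\}.$$

The variety $\mathcal Z$ does not depend on $b$. Partition it into finitely many smooth semialgebraic manifolds [3]. On each such manifold $\mathcal M$, the functions $|A_\pi v|^2$ are constant, so their gradients are normal to $\mathcal M$. Therefore $(v,b_I)$ lies in the normal bundle of $\mathcal M$, a semialgebraic set of dimension $|I|$. The projection of such a set to $\mathbb R^I$ has finite fibers outside a set of smaller dimension. This proves the second assertion.

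For $d\ge2$, almost every $X$ has pairwise non-parallel rows. The functions $w\mapsto(x_n^Tw)_+$ then have distinct kink hyperplanes and are linearly independent. Since $\psi_\lambda$ is odd in $a$, (7) gives $\gamma^*>0$, so the dataset is separable. The set of $X$ for which some $\mathcal C_{I,\Pi}$ is infinite is semialgebraic, hence measurable. It is null by the second assertion and Fubini's theorem in polar coordinates. ∎

## C Proofs in Section 4

### C.1 Proof of Lemma 2

Let $u=R'/R$, so that $\|\theta'\|^2=R^2u^2+\|\theta'-u\theta\|^2$. While $\Gamma>0$, (10) gives $v:=u-2\Gamma-\kappa/R\ge0$ and

$$\Gamma'\ge\frac{\|\theta'-u\theta\|^2}{R^2}+uv\ge\frac{\|\theta'-u\theta\|^2}{R^2}+v^2.$$

Thus $\Gamma$ is nondecreasing, and $u\ge2\Gamma(s_0)$ forces $R\to\infty$. From $S\le F_n\le\langle\psi_n\rangle+\kappa R$ and (7), we get $\Gamma\le\min_n\langle\psi_n\rangle/R^2\le\gamma^*$.

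The right-hand side of the display is therefore integrable. Since $u=2\gamma+v+o(1)$, we have $\int_s^{s+1}(u-2\gamma)^2\to0$. The growth rate of $R$ and (11) follow. ∎

### C.2 Proof of Lemma 3

Let $u=\dot\theta-\rho\theta$. The force is

$$g=\mu\ddot\theta+\dot\theta=\mu\dot u+(1+\mu\rho)u+(\rho+\mu\rho^2)\theta.$$

By (G1) and (G2), $\frac d{dt}\psi_\lambda(\theta)=g^Tu+2\rho\psi_\lambda(\theta)$. Substituting gives

$$\dot W=2\rho W+(1+2\mu\rho)|u|^2.$$

So $W(1)\ge e^{2\rho}W(0)$, with equality only if $u\equiv0$. In that case $\theta\neq0$ and $(\rho+\mu\rho^2)\theta\in G_\lambda(\theta)$, contradicting Lemma 1. ∎

### C.3 Proof of Proposition 2

We begin with a compactness lemma. Put $\tilde\theta=\theta+\mu\dot\theta$, and call a neuron *slow* if $\mu|\dot\theta|\le|\tilde\theta|$. In case (S), $\tilde\theta=\theta$ and all neurons are slow.

**Lemma 7.** In a margin evolution, let $s_k\to\infty$ and $\lambda(s_k+\cdot)\rightharpoonup\hat\lambda$ on $[0,1]$. For each $k$, take a neuron that is slow at $s_k$, with $n_k=|\tilde\theta(s_k)|\to\infty$. Along a subsequence:

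- $\tilde\theta(s_k+\cdot)/n_k$ converges uniformly to a nowhere vanishing solution of $\vartheta'\in G_{\hat\lambda}(\vartheta)$;
- $\theta(s_k+h)/n_k\to\vartheta(h)$ for each $h\in(0,1]$;
- the neurons are slow at $s_k+1$ for large $k$.

*Proof.* In case (M), $\tilde\theta'\in G_\lambda(\theta)$. Since $\mu\dot\theta+\theta=\tilde\theta$, the position $\theta$ is an average of $\theta(s_k)$ and the values of $\tilde\theta$ since time $s_k$. Also $|\theta(s_k)|\le2n_k$. Grönwall's inequality gives $|\theta|+|\tilde\theta|\le Cn_k$ on $[s_k,s_k+1]$.

Let $t_k$ correspond to $s_k$. Since $r_n\le\eta$ and $\eta$ decreases to zero, solving (M) for the velocity gives

$$\mu|\dot\theta(t)|\le n_k\big(e^{-(t-t_k)/\mu}+C\eta(t_k)\big).$$

At $s=s_k+h$ we have $t-t_k\ge h/\eta(t_k)\to\infty$, so $\mu|\dot\theta|/n_k\to0$.

In case (S), the bound $|\theta|\le Cn_k$ follows directly from Grönwall's inequality. By (5), $\mathrm{dist}(\nabla\phi_n(n_k\vartheta_k)/n_k,G_n(\vartheta))\to0$ whenever $\vartheta_k\to\vartheta$.

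In both cases, the Arzelà–Ascoli theorem and (G3) give the limit $\vartheta$. It does not vanish, because $|\vartheta(0)|=1$ and $|\vartheta'|\le C|\vartheta|$. The remaining claims follow from the velocity bound. ∎

To prove the proposition, weight the neurons at time $s$ by the density $|\theta(s)|^2/R(s)^2$. Let $\nu_s$ be the resulting law of $\theta(s)/|\theta(s)|$. Given $s_k\to\infty$, pass to a subsequence with $\nu_{s_k}\to\nu$ and $\lambda(s_k+\cdot)\rightharpoonup\hat\lambda$.

Under the weighted law at time $s_k$, the quantity

$$\frac1{|\theta(s_k)|^2}\Big(1+\mu^2|\dot\theta(s_k)|^2+\int_{s_k}^{s_k+1}|\theta'-2\gamma\theta|^2\Big)$$

has mean tending to zero, by (11) and $\mu\|\dot\theta\|^2\le2E$. Fix $\theta_0\in\operatorname{supp}\nu$. By Markov's inequality, we can choose neurons for which this quantity tends to zero and whose directions at time $s_k$ tend to $\theta_0$. Their rescaled trajectories converge to $e^{2\gamma h}\theta_0$. Lemma 7 therefore gives $2\gamma\theta_0\in G_{\hat\lambda(h)}(\theta_0)$ for almost every $h$.

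Lemma 2 gives $\int\psi_n\,d\nu\ge\gamma$. Suppose this inequality is strict. By (11), $\|\theta(s_k+h)-e^{2\gamma h}\theta(s_k)\|=o(R(s_k))$ uniformly for $h\in[0,1]$. Hence $F_n-S\to\infty$ uniformly on these windows, and (10) gives $\hat\lambda_n=0$.

Let $\Lambda$ be the set of $\lambda\ge0$ satisfying (8) for this $\nu$ and $\gamma$. Each condition defining $\Lambda$ is closed and convex, so $\Lambda$ contains the average of $\hat\lambda$ over every subinterval. By Lemma 1, $\Lambda$ is finite. It is thus a single point, and $\hat\lambda$ is constant.

The continuous function $s\mapsto\int_s^{s+1}\lambda$ is bounded and has all its limit points in a finite set, so it converges. This proves the first claim.

If $\gamma=\gamma^*$, then $\nu$ is optimal in (7). Let $\lambda^\circ$ be any minimizer in (7). Complementary slackness gives the second part of (8). It also shows that every point of $\operatorname{supp}\nu$ maximizes $\psi_{\lambda^\circ}(\theta)-\gamma^*|\theta|^2$. The first-order condition for this maximum is the first part of (8). So $\lambda^\circ\in\Lambda=\{\lambda_\infty\}$. The solutions of (3) are exactly the vectors $P^*\lambda^\circ$. ∎

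### C.4 Proof of Proposition 3

Suppose that $\gamma<\gamma^*$. Choose $\rho\in(2\gamma,2\gamma^*)$ different from every $|A_\pi\lambda_\infty|$, and put $W(\theta)=\psi_{\lambda_\infty}(\theta)-\frac\rho2|\theta|^2$.

There are $s_1$ and $K$ with the following property. Every neuron that is slow at a time $s\ge s_1$, with $|\tilde\theta(s)|\ge K$, is slow at $s+1$ and satisfies

$$W(\tilde\theta(s+1))\ge e^{2\rho}W(\tilde\theta(s)).$$

Otherwise, Lemma 7 and Proposition 2 would produce a nonzero solution of $\vartheta'\in G_{\lambda_\infty}(\vartheta)$ that violates Lemma 3 with $\mu=0$.

Fix $C$ with $W(\theta)\le C|\theta|^2$. By (7), $W$ takes positive values, and it is 2-homogeneous. So the set of slow states with $W(\tilde\theta)>CK^2$ has nonempty interior. By full support, it has positive probability at time $s_1$.

Iterating the displayed inequality gives $\|\tilde\theta(s_1+j)\|\ge ce^{\rho j}$. But $\|\tilde\theta\|\le R+C=e^{2\gamma s+o(s)}$, a contradiction. ∎

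## D Proofs in Section 5

### D.1 Proof of Lemma 4

Write $z=(\theta,\dot\theta)$, and let $\Sigma=\bigcup_n\{x_n^Tw=x_n^T\dot w=0\}$. This is a finite union of subspaces of codimension two.

Starting from a state outside $\Sigma$, each $x_n^Tw$ has a nonzero sign for a short time afterwards, and the state determines this sign. During that time the inclusion is a linear differential equation. Hence all solutions from $z_0$ coincide up to the first time $T(z_0)$ at which they meet $\Sigma$.

Let $\Phi_t^k$ be the flow obtained by replacing ReLU with $k^{-1}\log(1+e^{k\,\cdot})$, keeping the same $r(t)$. Its vector field has divergence $-(d+1)/\mu$ and grows at most linearly, uniformly in $k$. By Liouville's formula, $\Phi_t^k$ multiplies volume by $e^{-(d+1)t/\mu}$. By the Arzelà–Ascoli theorem and (G3), its trajectories have subsequential limits, all of which solve the inclusion. Thus solutions exist, and $\Phi_t^k(z_0)\to z(t)$ for $t\le T(z_0)$.

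Fix a ball of initial states and numbers $0<T_0<T_1$. Let $U_\delta$ be the open $\delta$-neighborhood of $\Sigma$, intersected with an open ball containing all these trajectories up to time $T_1$. Its volume is $O(\delta^2)$, so

$$\int\!\!\int_0^{T_1}\mathbb I(\Phi_t^k(z_0)\in U_\delta)\,dt\,dz_0\le C\delta^2.$$

If $T(z_0)\in[T_0,T_1]$, the inner integral has lower limit at least $c\delta$ for small $\delta$, since speeds are bounded. By Fatou's lemma, these initial states have outer measure $O(\delta)$, hence zero. So $T(z_0)=\infty$ almost everywhere.

Finally, let $U$ be a closed ball. The sets $(\Phi_t^k)^{-1}(U)$ have at least the volume of $U$ and lie in one bounded set. Their Gaussian measures are therefore at least some $c>0$. Since $\Phi_t^k(z_0)\to z(t)$ almost surely and $U$ is closed, $\mathbb P(z(t)\in U)\ge c$. ∎

### D.2 Proof of Proposition 4

The difficulty is that $R$ may diverge, so that slow neurons can still move the outputs quickly. We rule this out by showing that the energy converges at rate $1/t$.

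**Step 1: notation and two estimates.** On the window $J=[j,j+1]$, put

$$\delta_\theta^2=\int_J|\dot\theta|^2,\qquad\delta_j^2=\langle\delta_\theta^2\rangle=E(j)-E(j+1),\qquad R_j=1+\max_JR.$$

By (13), $\delta_j\to0$ and $R_j^2=o(j)$. An overline denotes the time average against a fixed smooth probability density with compact support in $(0,1)$, translated to $J$.

Let $g=\mu\ddot\theta+\dot\theta$. For every Lipschitz curve $h$, integration by parts gives

$$\big|\overline{h^Tg}\big|\le C\delta_\theta\big(\sup\nolimits_J|h|+|\dot h|_{L^2(J)}\big).\tag{15}$$

By (G1), the imbalance $b=|w|^2-a^2$ satisfies $\mu\ddot b+\dot b=2\mu(|\dot w|^2-\dot a^2)$. Solving this linear equation and using (13) gives

$$\big\langle\sup\nolimits_t|b(t)|\big\rangle<\infty.\tag{16}$$

**Step 2: an approximate multiplier.** Assign a pattern $\pi$ to each neuron as follows. Set $\pi_n=0$ if $x_n^Tw$ vanishes somewhere on $J$, and let $\pi_n$ be its sign otherwise. Decompose $w=w^\parallel+w^\perp$ with respect to $V_\pi$. On $J$,

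$$|w^\perp|\le C\delta_\theta,\qquad\mathrm{Proj}_{V_\pi}g_w=aA_\pi r.$$

Applying (15) to constant vectors in $V_\pi$ gives $|a(j)||A_\pi\bar r|\le C\delta_\theta$.

Fix $\epsilon\in(0,1)$, and take $j$ large depending on $\epsilon$. Constants that depend on $\epsilon$ are written $C_\epsilon$. Call a pattern *heavy* if $\langle a(j)^2\,\mathbb I(\text{pattern is }\pi)\rangle\ge\epsilon$, and let $\Pi$ be the set of heavy patterns. Then $|A_\pi\bar r|\le C_\epsilon\delta_j$ for $\pi\in\Pi$. Define

$$\mathcal N_\Pi=\{\lambda\ge0:A_\pi\lambda=0\ \forall\pi\in\Pi\}.$$

Hoffman's theorem [11] bounds the distance to a nonempty polyhedron by a constant times the violation of its constraints. So there is $\hat r\in\mathcal N_\Pi$ with $|\hat r-\bar r|\le C_\epsilon\delta_j$. Since $|\dot F|\le CR\|\dot\theta\|$, we also have, on $J$,

$$|r-\bar r|\le CR_j\delta_j,\qquad|r-\hat r|\le C_\epsilon R_j\delta_j.\tag{17}$$

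**Step 3: decomposition of the outputs.** Write $F=F^\parallel+F^\perp+F^\circ$. A neuron with a heavy pattern contributes $aA_\pi^Tw^\parallel$ to $F^\parallel$ and the rest of $\psi(\theta)$ to $F^\perp$. The remaining neurons contribute to $F^\circ$.

The vector $F^\parallel$ is orthogonal to $\mathcal N_\Pi$.

By (G1), $r^T(\psi(\theta)-aA_\pi^Tw^\parallel)=(w^\perp)^Tg_w$. The bound on $w^\perp$ and (15) then give

$$|F^\perp|\le CR_j\delta_j,\qquad\big|\overline{r^TF^\perp}\big|\le C\delta_j^2.$$

The remaining neurons contribute at most $C\epsilon$ to $\langle\sup_Ja^2\rangle$. By (16), they contribute at most $C$ to $\langle\sup_J|w|^2\rangle$. Using $r^T\psi=ag_a$ and (15), we get

$$|F^\circ|\le C\sqrt\epsilon,\qquad|F^\circ-F^\circ(j)|\le C\delta_j,\qquad\big|\overline{r^TF^\circ}\big|\le C\delta_j.$$

We now replace $r$ by $\hat r$ in the two averages. For $F^\perp$, the error is at most $C_\epsilon R_j^2\delta_j^2$ by (17). For $F^\circ$, the error is $(\hat r-\bar r)^TF^\circ(j)+O(\delta_j)$. Altogether,

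$$\big|\overline{\hat r^TF}\big|\le C_\epsilon(\delta_j+R_j^2\delta_j^2).\tag{18}$$

**Step 4: comparison with finitely many values.** For $v\in[0,1]^N$, let $H(v)$ be the sum of the binary entropies of its coordinates. Let $\mathrm{KL}(v\|r)$ be the corresponding sum of binary relative entropies. A direct computation gives

$$L=H(v)-v^TF+\mathrm{KL}(v\|r).\tag{19}$$

Let $r_\Pi$ be the unique maximizer of $H$ on $\mathcal N_\Pi\cap[0,1]^N$, and put $H_\Pi=H(r_\Pi)$. There are finitely many such points.

Call the window *good* if $R_j\delta_j\le\sqrt\epsilon$. On a good window, $|F-F^\parallel|\le C\sqrt\epsilon$.

Since $L\le E(0)$, we have $F_n\ge-C$ and $r_n\le1-c$ for all $n$. In particular, $\hat r\in[0,1]^N$ for large $j$. For each $\Pi$, fix $\lambda^\circ\in\mathcal N_\Pi$ of maximal support $I$. On a good window $|\lambda^{\circ T}F|\le C$. Hence $F_n\le C$ and $r_n\ge c$ for $n\in I$.

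For $n\in I$, it follows that $\mathrm{KL}(\hat r_n\|r_n)\le C(\hat r_n-r_n)^2$. For $n\notin I$, we have $\hat r_n=0$. There $\mathrm{KL}(\hat r_n\|r_n)\le Cr_n$, whose average is at most $C_\epsilon\delta_j$.

Apply (19) with $v=r_\Pi$ and with $v=\hat r$, and use (17) and (18). On good windows this gives

$$H_\Pi+\overline{\mathrm{KL}(r_\Pi\|r)}-C\sqrt\epsilon\ \le\ \bar L\ \le\ H_\Pi+C_\epsilon(\delta_j+R_j^2\delta_j^2).\tag{20}$$

**Step 5: convergence of the residuals.** Let $E_\infty=\lim E$ and $e_j=E(j)-E_\infty$. The left inequality in (20) gives $H_\Pi\le E(j)+C\sqrt\epsilon$. There are finitely many values $H_\Pi$, so we can fix $\epsilon$ small enough that $H_\Pi\le E_\infty$ on all late good windows.

Since $E(j)\le\bar L+C\delta_j^2$, the right inequality gives

$$e_j\le C(\delta_j+R_j^2\delta_j^2).$$

On the other windows this bound is trivial. Thus, for all large $j$,

$$e_j-e_{j+1}=\delta_j^2\ge c\min(e_j^2,\ e_j/R_j^2).$$

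Eventually $c/R_j^2\ge2/j$. Then $je_j\ge2/c$ implies $e_{j+1}\le(1-2/j)e_j$, and hence $(j+1)e_{j+1}\le je_j$. As $e_j$ is nonincreasing, $je_j$ is bounded. Therefore

$$R_j^2\delta_j^2\le R_j^2e_j\to0.$$

Now, for every $\epsilon$, all late windows are good. By (20), (17) and Pinsker's inequality, the distance from $r(t)$ to the finite set $\{r_\Pi\}$ has upper limit at most $C\epsilon^{1/4}$. This distance thus tends to zero, and by continuity $r(t)$ converges to some $r_\infty$.

**Step 6: fitting the data.** Assume separability and full support, and suppose that $r_\infty\ne0$. By (7), $\psi_{r_\infty}$ takes positive values. For sufficiently small $\rho>0$, Lemma 3 applies with $\lambda=r_\infty$, and the open set of states $\{W>0\}$ is nonempty.

For all large $t$, every neuron satisfies $W(t+1)\ge e^{2\rho}W(t)$. Otherwise, rescale a sequence of violating trajectories to have initial states of unit norm. By (G3), a subsequence converges to a solution that contradicts Lemma 3.

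By full support, $\{W>0\}$ has positive probability at such a time. Since $W\le C|\theta|^2$, the norm $R$ grows exponentially along a sequence of times, contradicting (13). Hence $r_\infty=0$ and $L\to0$. The kinetic energy is integrable and $E$ is monotone, so $E\to0$. ∎

### D.3 Proof of Lemma 5

Let $K=\frac\mu2\|\dot\theta\|^2$ and $Q=R\dot R$. By (G1) and (9),

$$\mu\dot Q+Q=2K+2r^TF,\qquad\mu\eta\dot S=2K,\qquad\mu\dot\eta=-2Ke^{-E}.$$

For $i\in\{0,1\}$, put $Z_i=Q-2\eta(S-i)$, so that $Z=Z_1$. For $t\ge T$ we have $S>3$, and (12) gives

$$r^TF\ge(S-i)(1-e^{-L})\ge(S-i)(\eta-K).$$

Since $E<\ell(3)<1/20$, it follows that

$$\mu\dot Z_i+Z_i\ge2K\big[(2e^{-E}-1)(S-i)-1\big]\ge0.\tag{21}$$

In particular, $Z_0\ge-Ce^{-t/\mu}$. If $E$ had a positive limit, then $Q\ge c$ eventually, contradicting (13). So $E\to0$ and $S\to\infty$.

Next, $S\le CR^2=o(t)$ gives $\eta=-\ell'(S)\ge e^{-o(t)}$. Hence $Z_1=Z_0+2\eta$ is eventually positive.

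If $\int\eta\,dt$ were finite, then so would be $\int|r|\,dt$. The Grönwall argument of Lemma 7 would then bound $R$, contradicting $S\to\infty$. So $s\to\infty$.

Finally, by (21), positivity of $Z_1$ persists. It gives $RR'=Q/\eta\ge2S-2$. The other inequalities in (10) were proved in Appendix A, and $\Gamma=(S-1)/R^2>0$. ∎

### D.4 Proof of Lemma 6

On bounded intervals of $s$, the weights are bounded and $\eta$ is bounded below. So $s$ ranges over $[0,\infty)$.

Here $E=L$, and (12) gives $\mathbf 1^T\lambda\ge1$. By (5), whenever $\Gamma>0$,

$$RR'\ge\sum_n\lambda_n(2F_n-\kappa R)\ge2S-\kappa R.$$

Together with Appendix A, this proves (10) on $\{\Gamma>0\}$. By Lemma 2, it remains to reach $\Gamma\ge c$ by time $s_0$.

Along the sequence of networks, $F_n(0)\to0$ and $R(0)\to\alpha\sqrt{d+1}$. Since $-q\le\ell(q)\le\log2+|q|$, we eventually have $S(0)\ge-L(0)/\beta\ge-N$.

The outer-weight component of (S) gives

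$$\|\theta'\|\ge\Big\|\sum_n\lambda_ny_n\sigma(x_n^Tw)\Big\|\ge(\mathbf 1^T\lambda)\big(\alpha\gamma_0-o(1)-\kappa-x_{\max}\|w-w(0)\|\big).$$

Since $\gamma_0\le x_{\max}$, condition (6) implies $\kappa<\alpha\gamma_0/8$. So $\|\theta'\|\ge\alpha\gamma_0/2$ until the trajectory has length $\alpha\gamma_0/(4x_{\max})$, which happens by time $s_0$. At that moment, $S'=\|\theta'\|^2$ gives

$$S\ge\frac{\alpha^2\gamma_0^2}{8x_{\max}}-N,\qquad R\le\alpha(\sqrt{d+1}+1).$$

By (6), $\Gamma\ge c$ for a constant $c>0$ independent of $m$ and $\beta$. ∎

## E Proofs of the main results

### E.1 Proof of Theorems 1 and 2

Let $P_0$ be the Gaussian law of the initial state. Empirical laws of independent samples converge to $P_0$ in probability, in the 2-Wasserstein distance. It is therefore enough to show that all networks whose empirical initial law is sufficiently close to $P_0$ solve the convex program.

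Suppose not. Take a sequence of failing trajectories, indexed by $k$, whose initial laws converge to $P_0$. In case (S), allow arbitrary values $\beta_k\ge1$. Using optimal couplings and passing to a subsequence, place these populations on one probability space so that their initial states converge almost surely and in $L^2$.

**The limit in case (M).** Pass to a subsequence along which $r^k$ converges weakly to some $r$ on bounded intervals. By (G3) and the uniqueness in Lemma 4, the states converge almost surely, locally uniformly in time, to the solution driven by $r$.

Each state at time $t$ is bounded by $e^{Ct}$ times its initial norm. By uniform integrability, the convergence also holds in $L^2$. Hence $F^k\to F$ and $r_n=-\ell'(F_n)$, so the limit population solves (M).

This population has full support by Lemma 4. It satisfies $E\to0$ by Proposition 4, and it is eventually a margin evolution by Lemma 5.

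**The limit in case (S).** Work in the time $s$, and pass to a subsequence with $\lambda^k\rightharpoonup\lambda$. The fields $\nabla\phi_n$ are locally Lipschitz and grow at most linearly. So the neurons converge, almost surely and in $L^2$, locally uniformly in $s$, to the unique solution of (S) driven by $\lambda$. The flow of this equation is a homeomorphism, so the limit has full support.

The values $S^k(0)$ are bounded, and the derivatives $(S^k)'=\|(\theta^k)'\|^2$ are uniformly bounded on bounded intervals. Along a further subsequence, $S^k\to S$ locally uniformly.

By Lemma 6, all late members of the sequence satisfy (10) on $[s_0,\infty)$, with $\Gamma^k(s_0)\ge c$. These inequalities pass to the limit in integrated form. For the first one, we use weak lower semicontinuity of $\int\|\theta'\|^2$. Thus the limit is a margin evolution.

**Return to finite width.** In both cases, Proposition 3 shows that the limit population has $\Gamma\to\gamma^*$. Let $\gamma_1$ be the largest value of $\gamma$ below $\gamma^*$ among stationary pairs, or zero if there is none. It exists by Lemma 1.

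Choose a time at which the limit has $\Gamma>\gamma_1$. In case (S), take it after $s_0$. In case (M), also require $S>3$ and $Z>0$. These strict inequalities hold at the same time for the $k$-th network when $k$ is large.

By Lemma 5 or Lemma 6, that network is a margin evolution from this time on. Its limit $\gamma$ lies in $(\gamma_1,\gamma^*]$ by Lemma 2, and belongs to a stationary pair by Proposition 2. Therefore $\gamma=\gamma^*$.

We now check Definition 1 for this network.

1. The loss tends to zero because $S\to\infty$.
2. By Lemma 2, its normalized ReLU margin tends to $\gamma^*=1/(2P^*)$. Every limit point of $\sqrt{2P^*}\,\Theta/|\Theta|$ is thus feasible for (1), with value $P^*$.
3. The vector $\int r\,dt$ is a constant multiple of $\int\lambda\,ds$. By Proposition 2, its normalization tends to $\lambda_\infty=\xi^*/P^*$, and $\xi^*$ is unique.
4. By complementary slackness in (7), the direction of each nonzero limiting neuron maximizes $\psi_{\lambda_\infty}$ on the unit sphere. This is the extreme point property.

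So the $k$-th trajectory solves the convex program, a contradiction. ∎

### E.2 Proof of Corollary 1

The rescaled dataset is almost surely regular by Proposition 1. By homogeneity in the input, its optimal margin is at least $(1-\varepsilon)\gamma^*$. Restoring the original inputs can only increase a positive margin. ∎
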